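# What Costly Bayesians End Up Believing: Small Updating Costs and Probability Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with log utility learns the probabilities of $k$ outcomes from independent draws. As in Kominers, Mu, and Peysakhovich (2019), he pays a cost for each draw he internalizes, and he forgets the other draws without correcting for them. Fix any discount factor in $(0,1)$ and any prior in a broad class that includes the Dirichlet priors. We show that, as the cost vanishes, all Markov equilibrium policies of a forward-looking agent converge, after rescaling, to one explicit rule. His long-run belief then concentrates on a distorted version of the truth, given by a probability weighting function that does not depend on the prior. Every nonuniform truth with full support is mislearned in this limit. Each outcome, however rare, is assigned probability at least $1/(4k-3)$. With two outcomes, the limiting belief always lies between $.317$ and $.683$.

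## 1 Introduction

A Bayesian who repeatedly observes whether an event occurs will learn its probability. This fact is a main reason for endowing experienced agents with correct beliefs. One might expect it to remain approximately true when updating takes a little effort.

Kominers, Mu, and Peysakhovich (2019, hereafter KMP) cast doubt on that expectation. Their agent sees each signal and then decides whether to pay to incorporate it. They show that a myopic agent updates when the signal moves his forecast far enough in Kullback–Leibler (KL) divergence. They also construct environments, each with two possible models of the world, in which beliefs cycle or settle near the wrong model.

Two questions remain. The first, which KMP leave open, is how a sophisticated, forward-looking agent behaves. The second is what the agent ends up believing in an ordinary learning problem. KMP argue that he can permanently overestimate rare events, but their results do not say whether this is typical or how large the error is.

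We answer both questions, in the limit of small costs, for the problem of learning a distribution on finitely many outcomes.

Theorem 1 gives the policy. The value of a signal is its KL divergence, less a term that measures how much later selves will oversample that signal. The probability of internalizing a signal is a truncated affine function of the reciprocal of its perceived probability. This holds in every equilibrium.

Theorems 2 and 3 give the long-run belief. The agent first learns the truth. As his confidence grows, common outcomes cease to be worth recording while rare ones remain so, and his belief drifts away from the truth along an asymptotically deterministic path. It stops at a point $W_\delta(\theta^*)$ that depends only on the truth $\theta^*$ and the discount factor $\delta$. Lowering the cost postpones this drift but does not remove it.

The distortion is large. With $k$ outcomes, the rarest one ends up with probability between $1/(4k-3)$ and $1/k$, whatever its true positive probability. With two outcomes, a very impatient agent ends up near fifty-fifty. An arbitrarily patient one still assigns more than $.317$ to an event whose true probability is one in a million.

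Throughout, utility is logarithmic, every distribution on the outcomes is a possible model, and the cost tends to zero with the prior, the discount factor and the truth held fixed.

### 1.1 Related Literature

The model, the KL rule for myopic agents, and the idea that costly updating favors rare events are due to KMP. Their Proposition 5 exhibits mislearning at every small cost in a constructed example. To cover patient agents, their examples make informative signals so infrequent that the agent is effectively myopic. We hold the environment fixed and solve the dynamic problem.

Halpern and Pass (2011) show that a cost of absorbing signals leads an agent eventually to stop processing them. Hellman and Cover (1970) and Wilson (2014) study optimal inference with finitely many memory states. Wilson's agent reasons about the signals he may have ignored. Ours, like that of KMP, does not.

Other work traces distorted probabilities to noisy processing (Steiner and Stewart (2016)), limited mental sampling (Lieder, Griffiths, and Hsu (2018)), memory for surprising events (Srivastava and Vul (2017)), or similarity-based recall (Bordalo et al. (2023)). Fudenberg, Lanzani, and Strack (2024) study long-run beliefs for a given selective memory function. In our model the selection is chosen in equilibrium, and the distortion survives as the friction vanishes. Kaji, Kandori, and Yamamoto (2026) obtain incorrect learning under a correct specification when actions determine the data. Our data are exogenous.

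On the technical side, games between successive selves can have many Markov equilibria (Krusell and Smith (2003)). Our main task is to show that all equilibria here have the same limit. We combine a maximum principle with a monotonicity argument of the kind used by Lasry and Lions (2007). The passage from the policy to a differential equation follows the fluid-limit method of Kurtz (1970).

## 2 Baseline Setup

There are $k\ge2$ outcomes. A **model of the world** is a probability vector $\theta=(\theta_1,\dots,\theta_k)$. The true model $\theta^*$ has full support. The prior $\pi_0$ has density proportional to $f(\theta)\prod_i\theta_i^{\nu_i-1}$, where each $\nu_i>0$ and $f$ is continuous and positive on the closed simplex.

Each period, a signal and an outcome are drawn independently from the true model. The agent sees the signal and either internalizes it at cost $c>0$ or forgets it. He then divides one unit of assets among the outcomes and earns the log of the amount placed on the realized outcome. As in KMP, signals are his only source of information. He discounts by $\delta\in(0,1)$.

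Let $n\in\mathbb Z_+^k$ count the internalized signals of each type. Write $|n|=\sum_i n_i$, and let $e_i$ be the $i$th unit vector. The agent's belief is $\pi_n\propto\pi_0\prod_i\theta_i^{n_i}$, with expectation operator $E_n$. Under log utility he allocates according to his **forecast** $m(n)=E_n\theta$. Relative to knowing $\theta$, he loses $\ell_\theta(n)=D(\theta\,\|\,m(n))$ per period, where $D$ is KL divergence.

A **policy** gives the probability $a_i(n)$ of internalizing signal $i$ at $n$. If the count after today's updating decision is $n_0=n$, the normalized loss under model $\theta$ is
$$V_\theta(n)=(1-\delta)\,\mathbb E_\theta\Big[\sum_{t\ge0}\delta^t\ell_\theta(n_t)+c\sum_{t\ge1}\delta^t\mathbf 1\{n_t\ne n_{t-1}\}\Big].$$
Set
$$\beta=\frac{\delta}{1-\delta},\qquad C=(1-\delta)c,\qquad h=\sqrt{2C}.$$

Following KMP, the self who is looking at signal $i$ evaluates both options under the posterior $\pi_{n+e_i}$. His **net decision value** is
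$$A_i(n)=E_{n+e_i}\big[V_\theta(n)-V_\theta(n+e_i)\big]-C.$$
We formalize sophistication in the usual way, by requiring each self to respond optimally to later selves.

**Definition 1.** *A policy is a (Markov) **equilibrium** if $a_i(n)=1$ whenever $A_i(n)>0$ and $a_i(n)=0$ whenever $A_i(n)<0$. A count $n$ is a **belief trap** if $a(n)=0$.*

Equilibria exist for every $c$; see the appendix.

## 3 Forward-Looking Costly Updating

A typical signal is worth about $1/|n|^2$, so the cost begins to matter when $|n|$ is of order $1/h$. We therefore use scaled counts $x=hn$. For $x\in(0,\infty)^k$, define
$$N=\sum_i x_i,\qquad p=\frac xN,\qquad \mu=\frac{2\beta}{N^2},\qquad b_i=\frac{1/p_i-1-N^2}{2\beta}.$$
For a vector $y$, write $\bar y=\sum_ip_iy_i$. Let $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$ and $r=\sqrt{k-1}$.

The limiting policy will be the solution $a^*(x)$ of
$$a^*_i=\operatorname{clip}\big(\bar a^*+b_i\big),\qquad i=1,\dots,k. \tag{1}$$
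This amounts to one piecewise linear equation in the scalar $\bar a^*$. Put
$$\alpha_i^*=\mu\big(b_i-a_i^*+\bar a^*\big).$$
For $a^*\in[0,1]^k$, equation (1) says exactly that $a_i^*=1$ if $\alpha_i^*>0$ and $a_i^*=0$ if $\alpha_i^*<0$. The zero vector solves (1) exactly on the **trap region**
$$\mathcal T=\{x:\ p_i\ge 1/(1+N^2)\text{ for all }i\}.$$
Summing over $i$ shows that $N\ge r$ on $\mathcal T$.

**Lemma 1.** *Equation (1) has a solution, and any two solutions differ by a constant vector. The vectors $(a^*_i-\bar a^*)_i$ and $\alpha^*$ are unique and continuous in $x$. If there are several solutions, then $\alpha^*=0$ and $N=r$.*

*If $N<r$ then $\max_ia_i^*=1$, and if $N>r$ then $\min_ia_i^*=0$. On each of these two regions, $a^*$ extends to a locally Lipschitz solution of (1) up to the hyperplane $N=r$.*

**Theorem 1.** *Fix the prior, $\delta\in(0,1)$, and a compact set $\mathcal K\subset(0,\infty)^k$. As $c\to0$,*
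$$A_i(n)/C-\alpha_i^*(hn)\to0,$$
*uniformly over all equilibria and all $n$ with $hn\in\mathcal K$. If $\mathcal K$ does not meet the hyperplane $N=r$, then also $a(n)-a^*(hn)\to0$ uniformly.*

### 3.1 Discussion

Let $d_i(n)=D(m(n+e_i)\,\|\,m(n))$ be the myopic decision value of KMP. It is approximately $(1/p_i-1)/(2|n|^2)$. Theorem 1 says that the dynamic decision value is
$$A_i(n)+C\;\approx\;d_i(n)-\frac{\beta\,(a_i^*-\bar a^*)}{|n|^2}.$$
The second term reflects foresight. If later selves keep signal $i$ more often than average, their forecasts will lean toward $i$, so the current self has less reason to push in that direction.

When $N<r$, the average signal is worth its cost, and a very patient agent keeps almost everything. When $N>r$, the average signal is no longer worth its cost, and the most common outcome is ignored. Rare signals may still be worth keeping individually. A patient agent keeps them with small probability, which slows the drift in his belief but does not stop it.

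### 3.2 Proof of Theorem 1

The proof rests on three further lemmas, which are proved in the appendix along with Lemma 1. The first gives crude bounds.

**Lemma 2.** *The following hold for every $c$ and every equilibrium, with constants that depend on neither.*

*(a) There is $K$ such that $a_i(n)=0$ whenever $h^2(n_i+1)(|n|+1)>K$.*

*(b) For each $\bar N$ there is $\rho>0$ such that $a_i(n)=1$ whenever $h(|n|+1)\le\bar N$ and $n_i+1\le\rho(|n|+1)$.*

*(c) There is $K$ such that at any belief trap, $d_i(n)\le C$ for all $i$ and $h(|n|+1)\ge1/K$.*

Next we magnify the game near a point $x$, freezing $p$, $\mu$ and $b$ at their values there. For a map $a:\mathbb Z_+^k\to[0,1]^k$, define an operator on bounded functions by
$$L_ag(z)=g(z)+\beta\sum_jp_ja_j(z)\big(g(z)-g(z+e_j)\big).$$

**Definition 2.** *A **local equilibrium** at $x$ consists of a map $a:\mathbb Z_+^k\to[0,1]^k$ and bounded functions $u_i,\alpha_i,\Gamma$ on $\mathbb Z^k_+$ such that*
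$$L_au_i=a_i,\qquad \Gamma=\beta\sum_jp_j\alpha_j^+,$$
$$\alpha_i(z)=\mu\big(b_i-u_i(z)+\bar u(z)\big)+\Gamma(z+e_i)-\Gamma(z),$$
*with $a_i(z)=1$ if $\alpha_i(z)>0$ and $a_i(z)=0$ if $\alpha_i(z)<0$.*

Here $u_i$ is the discounted rate at which later selves keep signal $i$, and $\Gamma$ is the value of their updating.

**Lemma 3.** *Take a sequence of costs $c\to0$, equilibria, and counts $n$ with $hn\to x\in(0,\infty)^k$. Along a subsequence, the functions $z\mapsto a(n+z)$ and $z\mapsto A(n+z)/C$ converge pointwise to the components $a$ and $\alpha$ of a local equilibrium at $x$.*

The key lemma says that a local equilibrium close to (1) satisfies (1) exactly. Write $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$.

**Lemma 4.** *Let $0<\eta_0\le1/5$ satisfy $32\beta^2(1+2\beta)^2\eta_0<\min_ip_i$. Suppose a local equilibrium at $x$ has $\operatorname{osc}(a(z)-a^*)\le\eta_0$ for all $z\neq0$. Then $\alpha(0)=\alpha^*$, and $a(0)$ solves (1).*

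*Proof of Theorem 1.* Choose $\epsilon>0$ with $\mathcal K\subset\mathcal R=[\epsilon,\infty)^k$. By Lemma 2(a) and the definition of $\mathcal T$, there is $\bar N>r$ such that $a(n)=a^*(hn)=0$ whenever $hn\in\mathcal R$ and $h|n|\ge\bar N$. Enlarge $\bar N$ so that $N\le\bar N$ on $\mathcal K$. Choose one $\eta_0$ that meets the condition of Lemma 4 on the compact set $\mathcal R\cap\{N\le\bar N\}$.

Call $n$ *bad* if $hn\in\mathcal R$ and $\operatorname{osc}(a(n)-a^*(hn))>\eta_0$. By Lemma 1, this does not depend on the choice of $a^*$. Each equilibrium has finitely many bad counts.

Suppose bad counts exist along a sequence $c\to0$. In each equilibrium, choose a bad $n$ with $|n|$ maximal. Then $n+z$ is not bad for any $z\ne0$. Pass to a subsequence along which $hn$ converges, and apply Lemma 3. The resulting local equilibrium has $\operatorname{osc}(a(z)-a^*)\le\eta_0$ for $z\ne0$, and $\operatorname{osc}(a(0)-a^*)\ge\eta_0$. Lemma 4 says that the last oscillation is zero, a contradiction.

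Thus, for small $c$, no equilibrium has a bad count. Lemma 4 then applies to every limit that Lemma 3 produces at a point of $\mathcal K$. If either convergence claim failed along some sequence, a subsequential limit would contradict that lemma. $\square$

## 4 Belief Dynamics

Under the policy $a^*$, the next internalized signal is $i$ with probability proportional to $\theta_i^*a_i^*$. This suggests the **learning path**
$$\frac{dx_i}{dN}=\frac{\theta_i^*a_i^*(x)}{\sum_j\theta_j^*a_j^*(x)},\qquad x(N)=N\theta^*\ \text{ for small }N. \tag{2}$$
The initial condition is consistent with the equation. At $N\theta^*$ with $N$ small, every $b_i$ is positive, so every $a_i^*$ equals 1.

**Lemma 5.** *Equation (2) has a unique solution up to its first entry into $\mathcal T$. Entry occurs at some $N^*\in[r,2r]$. If $\theta^*_i\ge\theta^*_j$, then $x_i\ge x_j$ along the path.*

**Definition 3.** *The **weighting function** is $W_\delta(\theta^*)=x(N^*)/N^*$.*

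**Theorem 2.** *Fix the prior, $\delta\in(0,1)$, and a truth $\theta^*$ with full support. For each $c$, choose any equilibrium, and let $n^j$ be the count after $j$ updates. Almost surely the agent reaches a belief trap, after a finite number $J$ of updates. As $c\to0$,*
$$hJ\to N^*\qquad\text{and}\qquad\max_{j\le J}\big\|hn^j-x(\min\{hj,N^*\})\big\|\to0$$
*in probability. In particular, his final belief converges weakly, in probability, to the point mass at $W_\delta(\theta^*)$.*

The proofs are in the appendix. Since the path begins along the ray through $\theta^*$, the agent passes through a phase in which he is confident and nearly correct. The next result describes where he goes from there.

**Theorem 3.** *Let $\delta\in(0,1)$, let $\theta^*$ have full support, and write $W=W_\delta(\theta^*)$.*

*(a) Every outcome has $W_i\ge 1/(4k-3)$.*

*(b) If $\theta_i^*>\theta_j^*$, then $1\le W_i/W_j<\theta_i^*/\theta_j^*$.*

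*(c) $W=\theta^*$ if and only if $\theta^*$ is uniform.*

*Proof.* Since $x(N^*)\in\mathcal T$ and $N^*\le2r$, we have $W_i\ge1/(1+4r^2)$. This is (a).

For (b), Lemma 5 gives $x_i\ge x_j$. Hence $W_i\ge W_j$, and $a_i^*\le a_j^*$ along the path. By (2), the difference $x_i/\theta_i^*-x_j/\theta_j^*$ starts at zero and is nonincreasing. We must show that it ends below zero.

Suppose it stays at zero. Then $x_i>x_j$, and so $b_i<b_j$, throughout. Also $a_i^*=a_j^*$ for all $N\ne r$. By (1), this common value is 0 or 1, and by continuity it is 1 on $(0,r)$.

If $N^*=r$, then $x(r)\in\mathcal T$ forces $p$ to be uniform, contradicting $x_i>x_j$. If $N^*>r$, then $a^*(x(N^*))=0$, so the common value is 0 on $(r,N^*]$. The two one-sided limits at $x(r)$ are then distinct solutions of (1). By Lemma 1, $\alpha^*=0$ there. Hence both limits satisfy $a_i^*-a_j^*=b_i-b_j\neq0$, again a contradiction.

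Part (c) follows from (b) and the last claim of Lemma 5. $\square$

By part (a), $W$ is a mixture that puts weight at least $1/4$ on the uniform distribution. Long-run beliefs therefore depend on how the agent divides the world into outcomes. Fox and Rottenstreich (2003) document such partition dependence in probability judgments.

### 4.1 Example: A Single Rare Event

Let $k=2$, and let the rarer outcome have true probability $\vartheta\in(0,1/2)$. Write $w_\delta(\vartheta)$ for the probability that $W_\delta$ assigns to it. Put
$$q_\delta=\frac1{1-\beta+\sqrt{1+\beta^2}}\in(1/2,1),$$
and let $\underline w_\delta$ be the root in $(0,1)$ of $(1-w)^3/w=q_\delta^2$.

**Proposition 1.** *The function $w_\delta$ is nondecreasing and takes values in $[\underline w_\delta,1/2]$. It tends to $\underline w_\delta$ as $\vartheta\to0$. As $\delta\to1$ with $\vartheta$ fixed, $w_\delta(\vartheta)$ tends to the root in $(0,1)$ of*
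$$\frac{(1-w)^3}{w}=(1-\vartheta)^2 .$$

The proof is in the appendix. The table reports the long-run probability assigned to a vanishingly rare event.

| Discount factor $\delta$ | $\to0$ | $.5$ | $.9$ | $\to1$ |
|---|---|---|---|---|
| $\underline w_\delta$ | $.500$ | $.410$ | $.332$ | $.318$ |

Since $q_\delta<1$, every $\underline w_\delta$ exceeds the root $.3176\ldots$ of $(1-w)^3=w$. The weighting function therefore maps all of $(0,1)$ into $(.317,.683)$. As $\delta\to0$, it converges uniformly to $1/2$.

## 5 Conclusion

We have solved the forward-looking version of the KMP model, in the small-cost limit, for an agent who learns frequencies under log utility. All equilibria lead to the same long-run belief. That belief is a compressed version of the truth, with a floor under every probability that neither patience nor a lower cost removes.

The bias appears only after a number of signals of order $c^{-1/2}$. The model thus predicts that a very experienced agent can be both more confident and less accurate than a moderately experienced one.

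Our proofs use the form of KL divergence on the full simplex, and our agent does not reason about the signals he has forgotten. We leave open the corresponding limits for other decision problems, for restricted families of models, and for agents who introspect as in Wilson (2014).

## A Proofs Omitted from the Main Text

### Preliminaries

Here and in the proof of Lemma 2, $K$ denotes a constant that depends only on the prior and $\delta$ and may change from line to line. Write $\langle n\rangle=|n|+1$ and $\sigma_{ij}=\operatorname{Cov}_n(\theta_i,\theta_j)$. We often omit the argument $n$.

**Posterior moments.** Bayes' rule gives $E_n[\theta_i\varphi]=m_iE_{n+e_i}[\varphi]$ for any bounded $\varphi$. In particular,
$$m_j(n+e_i)-m_j(n)=\sigma_{ij}/m_i. \tag{3}$$

The density of $\pi_n$ relative to the Dirichlet$(n+\nu)$ law lies in $[1/K,K]$. So means of nonnegative functions, and variances, are within a factor $K$ of their Dirichlet values. Thus $m_i$ is within a factor $K$ of $(n_i+1)/\langle n\rangle$, and $\sigma_{ii}\le Km_i/\langle n\rangle$. If $n_i\le|n|/2$, then also $\sigma_{ii}\ge m_i/(K\langle n\rangle)$.

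KL divergence is at most $\chi^2$ divergence and at least squared Hellinger distance. Hence
$$\Big(\sqrt{m_i(n+e_i)}-\sqrt{m_i(n)}\Big)^2\le d_i\le\sum_j\frac{\sigma_{ij}^2}{m_i^2m_j}.$$
Using (3) and $\sigma_{ij}^2\le\sigma_{ii}\sigma_{jj}$, we obtain
$$d_i\le\frac{K}{m_i\langle n\rangle^2},\qquad\text{and}\qquad d_i\ge\frac1{Km_i\langle n\rangle^2}\ \text{ if }n_i\le|n|/2. \tag{4}$$

Now let $|n|\to\infty$ with $n/|n|\to p$, where $p$ has full support. Under the Dirichlet law, $\sqrt{|n|}$ times the centered $\theta$ has bounded fourth moments. The relative density of $\pi_n$ is bounded and tends to 1 in probability. Therefore
$$m\to p,\qquad |n|\sigma_{ij}\to p_i(\mathbf 1_{i=j}-p_j),\qquad E_n\|\theta-m\|^3=O(|n|^{-3/2}). \tag{5}$$
By (3) and a Taylor expansion,
$$|n|\big(m_j(n+e_i)-m_j(n)\big)\to\mathbf 1_{i=j}-p_j,\qquad |n|^2d_i\to\tfrac12(1/p_i-1). \tag{6}$$
In particular, if $c\to0$ and $hn\to x\in(0,\infty)^k$, then $d_i/C-1\to\mu b_i$.

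**Existence.** The set of policies is convex and compact in the product topology. Since $0\le\ell_\theta(n)\le\log(K\langle n\rangle)$, discounting makes each $A_i(n)$ continuous in the policy. The best-reply correspondence therefore has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point (Glicksberg (1952)).

**Two identities.** Define
$$g_\theta(n)=\ell_\theta(n)-V_\theta(n),\qquad G(n)=E_ng_\theta(n),\qquad Y_i(n)=\frac{\operatorname{Cov}_n(\theta_i,g_\theta(n))}{m_i}.$$
Conditioning on the next signal gives
$$g_\theta(n)=\beta\sum_i\theta_ia_i(n)\big[V_\theta(n)-V_\theta(n+e_i)-C\big].$$
Taking expectations, in any equilibrium
$$G(n)=\beta\sum_im_iA_i(n)^+\ge0. \tag{7}$$
Also $E_{n+e_i}[\ell_\theta(n)-\ell_\theta(n+e_i)]=d_i$ and $E_{n+e_i}g_\theta(n)=G(n)+Y_i$. Hence
$$A_i(n)+C=d_i(n)-Y_i(n)+G(n+e_i)-G(n). \tag{8}$$

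### Proof of Lemma 1

The continuous map $t\mapsto\sum_ip_i\operatorname{clip}(t+b_i)$ has a fixed point in $[0,1]$, which gives a solution.

Let $a,a'$ be two solutions, with associated vectors $\alpha,\alpha'$, and put $\varepsilon=a-a'$. The sign conditions give $\varepsilon_i(\alpha_i-\alpha_i')\ge0$. So
$$0\le\sum_ip_i\varepsilon_i(\alpha_i-\alpha_i')=-\mu\sum_ip_i(\varepsilon_i-\bar\varepsilon)^2.$$
Thus $\varepsilon$ is constant and $\alpha=\alpha'$. Continuity follows because the solution set has a closed graph.

If $\varepsilon\ne0$, then $a_i\ne a_i'$ for every $i$, which forces $\alpha^*=0$. In general,
$$\bar\alpha^*=\mu\bar b=r^2/N^2-1.$$
So multiplicity requires $N=r$. The same formula shows that some $\alpha_i^*>0$ if $N<r$, and some $\alpha_i^*<0$ if $N>r$. This gives the claims about the maximum and minimum.

Let $p_{\min}=\min_ip_i$. For $N>r$ and $N<r$ respectively, $\bar a^*$ is therefore a fixed point of
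$$t\mapsto\sum_ip_i\operatorname{clip}(t+b_i)-p_{\min}\min_i\operatorname{clip}(t+b_i),$$
$$t\mapsto\sum_ip_i\operatorname{clip}(t+b_i)+p_{\min}\big(1-\max_i\operatorname{clip}(t+b_i)\big).$$
Both maps are contractions with modulus $1-p_{\min}$, and both are locally Lipschitz in $x\in(0,\infty)^k$. Their fixed points are thus locally Lipschitz in $x$ and provide the extensions. $\square$

### Proof of Lemma 2

Let $R(n)=E_n\ell_\theta(n)$. Let $B(n)$ be the normalized expected loss, under $\pi_n$, of an agent who starts at $n$ and internalizes all future signals for free. By (4),
$$R(n)-\sum_im_iR(n+e_i)=\sum_im_id_i\le K/\langle n\rangle^2.$$
Summing these gains with discounting gives $R(n)-B(n)\le K/\langle n\rangle^2$.

In each period, the full Bayesian forecast minimizes expected loss among all rules that use the available signals and independent randomization. Therefore
$$G(n)\le R(n)-B(n)\le K/\langle n\rangle^2. \tag{9}$$
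For the same reason, $E_{n+e_i}V_\theta(n)\ge B(n+e_i)+(1-\delta)d_i$, where the last term is the extra loss in the current period. By (7), $E_{n+e_i}V_\theta(n+e_i)\le R(n+e_i)$. Subtracting,
$$A_i+C\ge(1-\delta)d_i-K/\langle n\rangle^2. \tag{10}$$

(a) We have $\sum_jm_jY_j=0$. So (4), (8) and (9) give $\sum_jm_j(A_j+C)\le K/\langle n\rangle^2$. By (10), each term of this sum is at least $-K/\langle n\rangle^2$. Hence
$$A_i+C\le\frac{K}{m_i\langle n\rangle^2}\le\frac{K}{(n_i+1)\langle n\rangle},$$
and (a) follows from $C=h^2/2$.

(b) Take $\rho\le1/2$. Then (4) and (10) give $A_i+C\ge\langle n\rangle^{-2}\big(1/(K\rho)-K\big)$. Since $C\le\bar N^2/(2\langle n\rangle^2)$, we have $A_i>0$ for small $\rho$.

(c) At a trap, $g_\theta(n)=0$ for all $\theta$. So (8) gives $C\ge A_i+C=d_i+G(n+e_i)\ge d_i$. Applying (4) to the outcome with the smallest count gives $h\langle n\rangle\ge1/K$. $\square$

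### Proof of Lemma 3

Note that $C|n|^2\to N^2/2$. By (9), $G(n+z)/C$ is bounded uniformly in $z$ and along the sequence. By a diagonal argument, pass to a subsequence on which the policy at $n+z$ converges to some $a(z)$, and $G(n+z)/C\to\Gamma(z)$, for every $z$.

Let $T$ be an independent random time with $\Pr(T=t)=(1-\delta)\delta^t$ for $t\ge0$. Run the limiting policy from $z$ with signal probabilities $p$. Define $u_i(z)$ so that $\beta p_iu_i(z)$ is the expected number of signals $i$ internalized in periods $1,\dots,T$. Then $0\le u_i\le1$, and conditioning on the first signal gives $L_au_i=a_i$.

We claim that for each $z$,
$$Y_i(n+z)/C\to\mu\big(u_i(z)-\bar u(z)\big). \tag{11}$$
Given (11), the lemma follows by dividing (7) and (8) by $C$ and using (6). The sign conditions pass to the limit.

It suffices to prove (11) for $z=0$. Put $\xi_j(z)=\log\big(m_j(n+z)/m_j(n)\big)$. By (3) and the moment bounds, one update at any $n'\ge n$ changes each forecast by a relative amount $O(1/\min_ln'_l)=O(1/|n|)$. Hence $\xi_j(z)=O(|z|/|n|)$, uniformly in $z$. Since $\sum_jm_je^{\xi_j(z)}=1$, Jensen's inequality and Hoeffding's lemma give
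$$-\tfrac12\max_j\xi_j(z)^2\le\sum_jm_j\xi_j(z)\le0 .$$

Let $Z=n_T-n$ under the equilibrium policy, so that $|Z|\le T$. By the definition of $V_\theta$, and uniformly in $\theta$,
$$g_\theta(n)=\mathbb E_\theta\Big[\sum_j\theta_j\xi_j(Z)-C|Z|\Big]=\sum_j(\theta_j-m_j)\,\mathbb E_\theta\xi_j(Z)+O(|n|^{-2}).$$
Signals under $\theta$ and under $m$ can be coupled to agree for $t$ periods, except with probability at most $t\|\theta-m\|_1$. Thus $\mathbb E_\theta\xi_j(Z)-\mathbb E_m\xi_j(Z)=O(\|\theta-m\|/|n|)$. By (5),
$$\operatorname{Cov}_n(\theta_i,g_\theta(n))=\sum_j\sigma_{ij}\,\mathbb E_m\xi_j(Z)+O(|n|^{-5/2}).$$

By (6), $|n|\xi_j(z)\to z_j/p_j-|z|$ for each $z$. Conditioning on $T$ and using dominated convergence, $|n|\,\mathbb E_m\xi_j(Z)\to\beta(u_j(0)-\bar u(0))$. With (5), this gives $|n|^2Y_i(n)\to\beta(u_i(0)-\bar u(0))$, which is (11). $\square$

### Proof of Lemma 4

For any policy $a'$ and bounded $g$, evaluating at points where $g$ approaches its supremum or infimum gives the maximum principle
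$$\inf L_{a'}g\le g\le\sup L_{a'}g. \tag{12}$$
In particular, $0\le u_i\le1$.

Fix a solution $a^*$ of (1), and let $\Gamma^*=\beta\sum_jp_j(\alpha_j^*)^+$. Define the deviations
$$\varepsilon=a-a^*,\qquad\phi=\alpha-\alpha^*,\qquad\gamma=\Gamma-\Gamma^*,\qquad v_i=\mu\big[(u_i-\bar u)-(a_i^*-\bar a^*)\big].$$
Then $\bar v=0$, and
$$L_av_i=\mu(\varepsilon_i-\bar\varepsilon),\qquad\phi_i(z)=-v_i(z)+\gamma(z+e_i)-\gamma(z),\qquad\varepsilon_i\phi_i\ge0. \tag{13}$$

In Steps 1–3 we assume that $\eta=\sup_z\operatorname{osc}(\varepsilon(z))\le\eta_0$, with the origin included, and prove that $v$ and $\gamma$ vanish. By (12) and (13), $|v_i|\le\mu\eta$.

**Step 1: $\gamma\ge0$.** Let $I_+=\{i:\alpha_i^*>0\}$ and $I_-=\{i:\alpha_i^*<0\}$. If $I_+$ is empty, then $\Gamma^*=0\le\Gamma$.

Otherwise, put $t=p(I_+)/(p(I_+)+p(I_-))$. Let $\tilde a$ equal 1 on $I_+$, 0 on $I_-$, and $t$ elsewhere. Its $p$-mean is $t$, so
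$$\sum_jp_j\tilde a_jv_j=\mu\sum_jp_j(\tilde a_j-t)(u_j-a_j^*)\le0.$$
Indeed, each term is nonpositive, because $a^*=1$ on $I_+$ and $a^*=0$ on $I_-$.

Now $\Gamma\ge\beta\sum_jp_j\tilde a_j\alpha_j$ and $\Gamma^*=\beta\sum_jp_j\tilde a_j\alpha_j^*$. Subtracting and using (13) gives $L_{\tilde a}\gamma\ge0$. By (12), $\gamma\ge0$.

**Step 2: either $\gamma\equiv0$, or else $|\varepsilon_i|\le2\eta$ and $\gamma\le4\beta^2\mu\eta^2$ everywhere.**

Suppose first that $\operatorname{osc}(a^*)<1-\eta$. Then no $a(z)$ has both a coordinate 0 and a coordinate 1. So no $\alpha(z)$ has both a positive and a negative coordinate, and
$$\Gamma(z)=\beta\,\bar\alpha(z)^+=\beta\Big(\mu\bar b+\sum_jp_j\big(\Gamma(z+e_j)-\Gamma(z)\big)\Big)^+.$$
Letting $\Gamma(z)$ approach its supremum gives $\sup\Gamma\le\beta(\bar\alpha^*)^+\le\Gamma^*$. By Step 1, $\gamma\equiv0$.

Suppose instead that $\operatorname{osc}(a^*)\ge1-\eta$. Then $\max a^*\ge1-\eta$ and $\min a^*\le\eta$. At each $z$, some $\varepsilon_i$ is therefore at most $\eta$ and some is at least $-\eta$. Hence $|\varepsilon_i|\le2\eta<1/2$ for all $i$.

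Let $H=\{i:a_i^*\ge1/2\}$. For $i\in H$, both $a_i^*$ and $a_i(z)$ are positive, so $\alpha_i^*\ge0$ and $\alpha_i\ge0$ everywhere. For $i\notin H$, likewise, $\alpha_i^*\le0$ and $\alpha_i\le0$ everywhere. Consequently $\gamma=\beta\sum_{i\in H}p_i\phi_i$.

Let $L=L_{a^*}$, which commutes with shifts, and set
$$\psi_i=L\phi_i,\qquad F=L\gamma/\beta=\sum_{i\in H}p_i\psi_i.$$
We need two sign properties, which hold at every $z$:
$$i\in H,\ \varepsilon_i<0\ \Longrightarrow\ \psi_i\le0;\qquad\qquad i\notin H,\ \varepsilon_i>0\ \Longrightarrow\ \psi_i\ge0. \tag{14}$$
For the first, $a_i(z)<1$ forces $\alpha_i(z)=0$. Then $\phi_i(z)=-\alpha_i^*$ is nonpositive and is the global minimum of $\phi_i$, so $L\phi_i(z)\le0$. The second is symmetric.

By (13), $\psi_i(z)=-Lv_i(z)+\beta(F(z+e_i)-F(z))$. Also $|Lv_i-L_av_i|\le\beta\cdot2\eta\cdot2\mu\eta$. Take $\zeta>0$ and a point $z$ with $F(z)\ge\sup F-\zeta$. At this point,
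$$\psi_i+\mu(\varepsilon_i-\bar\varepsilon)\le\omega\quad\text{for all }i,\qquad\text{where }\omega=4\beta\mu\eta^2+\beta\zeta. \tag{15}$$

Suppose that $F(z)>\omega$. Then $\psi_j>\omega$ for some $j\in H$. By (14), $\varepsilon_j\ge0$, and so (15) gives $\bar\varepsilon>0$.

It follows that $\mu(\varepsilon_i-\bar\varepsilon)\le\omega$ for every $i\notin H$. This is immediate if $\varepsilon_i\le0$, and it follows from (14) and (15) if $\varepsilon_i>0$. Averaging these inequalities together with (15) for $i\in H$ yields
$$0=\mu\sum_ip_i(\varepsilon_i-\bar\varepsilon)\le\omega-F(z)<0,$$
a contradiction.

So $F(z)\le\omega$. Letting $\zeta\to0$ gives $\sup F\le4\beta\mu\eta^2$. By (12), $\gamma\le4\beta^2\mu\eta^2$.

**Step 3: $v\equiv0$ and $\gamma\equiv0$.** In this step, use the inner product $(y,y')=\sum_ip_iy_iy_i'$ and its norm. Let $S=\sup_z\|v(z)\|$. By Cauchy–Schwarz,
$$(L_av,v)\ge\|v\|^2-\beta\|v\|(S-\|v\|).$$
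By (13) and $\bar v=0$,
$$(L_av,v)=\mu(\varepsilon,v)\le\mu\sum_ip_i\varepsilon_i\big(\gamma(z+e_i)-\gamma(z)\big).$$
Let $\|v(z)\|$ approach $S$. In the first case of Step 2, we get $S=0$, as required. In the second case, using Step 1 as well, we get $S^2\le8\beta^2\mu^2\eta^3$.

Moreover, $\mu\sqrt{p_i}\,|\varepsilon_i-\bar\varepsilon|\le\|L_av\|\le(1+2\beta)S$. So in the second case
$$\eta^2\le\frac{4(1+2\beta)^2S^2}{\mu^2\min_ip_i}\le\frac{32\beta^2(1+2\beta)^2}{\min_ip_i}\,\eta^3 .$$
The choice of $\eta_0$ forces $\eta=0$. Hence $v\equiv0$ and $\gamma\equiv0$.

**Step 4: the origin.** Now assume only the hypothesis of the lemma. The conditions of Definition 2 at $z$ involve only $z$ and its successors. So Steps 1–3 apply to each shifted orthant $e_j+\mathbb Z_+^k$, and $v$ and $\gamma$ vanish away from the origin.

At the origin, (13) becomes $v_i=\lambda(\varepsilon_i-\bar\varepsilon)$ and $\phi_i=-v_i-\gamma$, where $\lambda=\mu/(1+\beta\bar a)$. Thus $\phi_i+\lambda\varepsilon_i$ does not depend on $i$. Since $\varepsilon_i\phi_i\ge0$, the $\phi_i$ are all nonnegative or all nonpositive.

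Then $\gamma=\beta\sum_ip_i\big(\alpha_i^+-(\alpha_i^*)^+\big)$ has the same weak sign as the $\phi_i$. But $\bar\phi=-\gamma$. Hence $\phi=0$, $\gamma=0$ and $v=0$. So $\alpha(0)=\alpha^*$ and $\varepsilon(0)$ is constant. The sign conditions now show that $a(0)$ solves (1). $\square$

### Proof of Lemma 5

Outside $\mathcal T$, the denominator in (2) is positive. By Lemma 1, the right side of (2) is locally Lipschitz there on each side of $N=r$, up to that hyperplane. The solution is therefore unique. It is coordinatewise nondecreasing and Lipschitz, so it can be continued until it meets $\mathcal T$. This cannot happen before $N=r$.

Suppose $\theta_i^*\ge\theta_j^*$. Wherever $x_i<x_j$, we have $a_i^*\ge a_j^*$ and so $dx_i/dN\ge dx_j/dN$. Hence $x_i\ge x_j$ always. Relabel the outcomes so that $x_1\ge\dots\ge x_k$, and thus $a_1^*\le\dots\le a_k^*$, along the path.

We next show that
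$$a_j^*>0\quad\Longrightarrow\quad1+N^2\le\sum_i\max\{1,x_i/x_j\}. \tag{16}$$
Put $\tau=1+N^2-2\beta\bar a^*$, so that $a_i^*=\operatorname{clip}\big((1/p_i-\tau)/(2\beta)\big)$. Then $2\beta\bar a^*\le\sum_i(1-\tau p_i)^+$, which gives $1+N^2\le\sum_i\max\{1,\tau p_i\}$. If $a_j^*>0$, then $\tau<1/p_j$, and (16) follows.

Let $\hat N>0$ be any point to which the solution extends. It remains to prove that $\hat N\le2r$. Write $y_j=x_j(\hat N)$ and $S_j=y_1+\dots+y_j$. Let $N_j$ be the first point at which $x_j=y_j$.

After $N_j$, we have $a_j^*=0$ almost everywhere, so $x_1,\dots,x_j$ are all constant. In particular, $N_j\ge S_j$. There are points just before $N_j$ with $a_j^*>0$, so by continuity the inequality in (16) holds at $N_j$. It gives $1+S_j^2\le S_j/y_j+k-j$, that is,
$$y_j\,(S_j^2-r^2+j)\le S_j. \tag{17}$$

We claim that $S_j\le r+\sqrt{j-1}$. For $j=1$, this is (17). Let $j\ge2$, assume the claim for $j-1$, and suppose that $S_j>r+\sqrt{j-1}$. Then
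$$S_j^2-r^2+j-2S_j\sqrt{j-1}=\big(S_j-\sqrt{j-1}\big)^2-r^2+1>0.$$
By (17), $y_j<1/(2\sqrt{j-1})\le\sqrt{j-1}-\sqrt{j-2}$. So $S_j=S_{j-1}+y_j<r+\sqrt{j-1}$, a contradiction. Taking $j=k$ gives $\hat N\le2r$. $\square$

### Proof of Theorem 2

By Lemma 2(a), all but finitely many counts are traps. The agent almost surely leaves any count that is not a trap, so $J$ is finite.

The sequence $n^j$ is a Markov chain that adds $e_i$ with probability
$$Q_i(n)=\frac{\theta_i^*a_i(n)}{\sum_l\theta_l^*a_l(n)}.$$
Continue it beyond $J$ by setting $Q(n)=\theta^*$ at traps. Let $X^c(hj)=hn^j$, interpolated linearly, and consider on $[0,N^*+1]$ the process
$$M^c(N)=X^c(N)-\int_0^NQ\big(n^{\lfloor s/h\rfloor}\big)\,ds.$$
It interpolates a martingale with $O(1/h)$ increments of size $O(h)$. By Doob's inequality, $\sup\|M^c\|\to0$ in probability.

It therefore suffices to prove the two limits along any sequence of costs $c\to0$ and sample paths for which $\sup\|M^c\|\to0$. The paths $X^c$ are uniformly Lipschitz. Let $X$ be any subsequential uniform limit, and work along that subsequence.

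*The limit stays in the interior.* Take $\rho$ from Lemma 2(b), with $\bar N=N^*+2$. Near any point where $X_i(N)<\rho N$, signal $i$ is kept with probability one for small $c$, so $Q_i\ge\theta_i^*$. Thus $dX_i/dN\ge\theta_i^*$ almost everywhere on this set. It follows that
$$X_i(N)\ge\min\{\rho,\theta_i^*\}\,N. \tag{18}$$

*The limit is the learning path.* By (18) and Theorem 1, $X$ satisfies the differential equation in (2) wherever $N\notin\{0,r\}$ and $X(N)\notin\mathcal T$. By (18), all $b_i$ are positive for small $N$, so $X(N)=N\theta^*$ there. Lemma 5 now gives $X=x$ on $[0,N^*]$.

*The agent does not stop late.* Let $N^*<N<N^*+1$. Since $N^*\ge1$,
$$X_i(N)\ge x_i(N^*)\ge\frac{N^*}{1+(N^*)^2}>\frac N{1+N^2}.$$
So at $X(N)$ we have $a^*=0$ and $\alpha_i^*=\mu b_i<0$ for every $i$. By Theorem 1, $n^{\lfloor N/h\rfloor}$ is a trap for small $c$. Hence $\limsup hJ\le N^*$.

*The agent does not stop early.* Let $N'$ be a limit point of $hJ$. By Lemma 2(c), $N'>0$ and $d_i(n^J)\le C$ for all $i$. By (6) and (18), every $b_i$ is nonpositive at $X(N')$. So $X(N')\in\mathcal T$, and $N'\ge N^*$.

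This proves both limits. The claim about the final belief follows from (5). $\square$

### Proof of Proposition 1

Here $r=1$. Let $w=w_\delta(\vartheta)$, and let $y$ be the final scaled count of the common outcome. By Lemma 5, $w\le1/2$. At first entry into $\mathcal T$, we have $w=1/(1+(N^*)^2)$ and $y=(1-w)N^*$. Thus
$$(1-w)^3/w=y^2, \tag{19}$$
and the left side is decreasing in $w$.

By Lemma 1, the common outcome is not kept when $N>1$. So $y$ is its scaled count at $N=1$. When $N<1$, the rare outcome is kept with probability one. Let $s\le1/2$ be its share of the counts. Solving (1), the common outcome is then kept with probability
$$a^{\mathrm{com}}=\operatorname{clip}\Big(\frac{\chi(s)-N^2}{2\beta s}\Big),\qquad\chi(s)=\frac s{1-s}+2\beta s.$$
The function $\chi$ is increasing, and $\chi(1-q_\delta)=1$.

*Monotonicity.* For $N<1$, the rare count grows at rate $\vartheta/(\vartheta+(1-\vartheta)a^{\mathrm{com}})$, which is nondecreasing in $\vartheta$. By comparison of scalar differential equations, $y$ is nonincreasing in $\vartheta$. By (19), $w$ is nondecreasing.

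*The lower bound.* Put $q=1-s$. The common count $qN$ grows only where $N<1$ and $N^2<\chi(s)$. At such a point, if $q\le q_\delta$, then $qN\le q_\delta$. If $q>q_\delta$, then
$$(qN)^2<q^2\chi(1-q)=q(1-q)(1+2\beta q).$$
The right side equals $q_\delta^2$ at $q=q_\delta$. Its derivative is $(1-2q)(1+2\beta q)+2\beta q(1-q)$. For $q\ge q_\delta$, the inequality $\chi(1-q)\le1$ reads $2\beta q(1-q)\le2q-1$, so this derivative is at most $-2\beta q(2q-1)\le0$. Hence $qN\le q_\delta$ in this case too. Thus $y\le q_\delta$, and (19) gives $w\ge\underline w_\delta$.

*The limit $\vartheta\to0$.* Fix $s_0\in(1-q_\delta,1/2)$. While $N<1$ and the rare count is at least $s_0$, we have $s\ge s_0$, and so
$$a^{\mathrm{com}}\ge\operatorname{clip}\big((\chi(s_0)-1)/\beta\big)>0.$$
The rare count then grows at rate $O(\vartheta)$. Hence $1-y\le s_0+O(\vartheta)$. Letting $\vartheta\to0$ and then $s_0\downarrow1-q_\delta$ gives $y\to q_\delta$.

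*The limit $\delta\to1$.* The rare count grows at rate at least $\vartheta$, so $s\ge\vartheta$. For $N<1$, this gives $a^{\mathrm{com}}\ge1-1/(2\beta\vartheta)$, which tends to 1. Hence $y\to1-\vartheta$, and (19) gives the stated equation. $\square$
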